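# Deciding Pure Differential Privacy for Output-Distinct Threshold Programs with Integer-Linear Accumulators

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Many differentially private (DP) algorithms run indefinitely on a stream. They keep running totals, compare noisy totals with noisy thresholds, publish estimates, and reset. Counters under continual observation [9, 11] and private stream partitioning [12] are built from these operations. The privacy of such an algorithm can turn on one missing reset. Even the much simpler Sparse Vector Technique has several incorrect published variants [15].

Verifying privacy is undecidable in general [2]. There are decision procedures for programs with finitely many inputs [2, 6], and incomplete tools that handle arithmetic [1, 21]. For unbounded streams, Chadha, Sistla and Viswanathan decided privacy for DiPA, an automaton model with one threshold variable [7]. With Bhusal, they showed that the problem is PSPACE-complete for many variables and conjunctive guards [8]. Farzan, Li, Nikolov and Nittoor [13] explained the one-variable result through **shift couplings**, a class of approximate liftings [3], and proposed the study of richer guards.

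In these streaming models, each noisy value depends on a single input, and every input may change by one. A running total cannot be expressed. Supplying the totals as inputs does not help, because it discards the fact that one person affects only some of them. The partitioning algorithm, for example, would be rejected.

We show that privacy remains decidable when programs may perform **arbitrary integer-linear arithmetic on their data**, and adjacency is specified by **an arbitrary finite automaton** on integer differences. As in the earlier work, we consider pure DP, Laplace noise, unrestricted real inputs, and programs whose outputs reveal the transitions taken. As in [8], guards are conjunctions. The problem is PSPACE-complete, so the added expressiveness does not raise the complexity class. It is solvable in polynomial time when the number of variables is fixed. The best privacy parameter is computable, and a program that is not private loses privacy at least linearly in the number of steps. To our knowledge, this is the first decision procedure for DP that allows both unbounded streams and arithmetic across their entries.

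The difficulty is that sensitivities are now products of unboundedly many matrices, and coupling constraints are inequalities between them. Whether such an inequality holds on every path is undecidable in general. We show that the *boundedness* of coupling cost depends on less. It is enough to know whether certain differences of sensitivities are bounded, and how often they are nonzero. Both questions reduce to polynomial identities, which can be refuted modulo a small number.

We also show that three natural changes make the problem **undecidable**: allowing any one non-integer coefficient, allowing arithmetic on the noisy thresholds, or restricting the inputs to bits.

The formulation of privacy proofs as an optimization over shifts comes from [13]. Our pumping patterns are related to the leaking cycles and leaking pairs of [7], and to the ambiguity criteria of Weber and Seidl [20]. Finiteness of matrix semigroups is a classical decidable problem [5, 14, 16]. We use the theorem of McNaughton and Zalcstein [17] and a standard dimension argument for polynomial invariants [18], and claim no novelty for these algebraic tools.

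## 2 Our Model and Results

A **stream** is a finite sequence of pairs $(s,a)$, where $s$ is a public command from a finite alphabet and $a\in\mathbb R$ is private. Commands can model clock ticks or an analyst's requests.

An **accumulator program** has finitely many control states, a vector $c\in\mathbb R^m$ of **accumulators**, and **threshold variables** $x_1,\dots,x_r$. It also remembers the last number $y$ that it released. Initially $c=0$ and $y=0$, and threshold variables are written before they are read.

A state is terminal, reading or silent. A reading state consumes the next pair $(s,a)$, or stops if there is none. A silent state uses a dummy command and $a=0$, and there is no cycle of silent states. The state and the command determine all parameters of the following step.

1. Update $c\leftarrow Ac+a\,b+y\,b'+b''$, where $A$ is an integer matrix and $b,b',b''$ are integer vectors.
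2. Draw a **sample** $X=h\cdot c+\mu+Z$. Here $h$ is an integer vector, $\mu$ is rational, and $Z$ is fresh noise with density $\frac d2e^{-d|z|}$, for a rational **rate** $d>0$.
3. Take the transition whose guard holds. Guards are conjunctions of atoms $X<x_i$ and $X\ge x_i$, and exactly one guard always holds. The transition outputs its own name. It may **release** either the value $X$ or a difference $X-x_i$ (as in [10]). It may store $X$ in threshold variables, and it sets the next state.

Outputting the name of the transition is our form of **output distinction**. All numbers in a program are written in binary. We write $d_{\min}$ and $d_{\max}$ for its smallest and largest rates.

A **neighbor automaton** is a nondeterministic finite automaton that reads pairs $(s,\Delta)$ with $\Delta\in\mathbb Z$. All its states are accepting, and its language is closed under negating the integers. Two streams with the same commands are **adjacent** if their difference is a convex combination of integer sequences accepted with those commands. For example:

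- all sequences over $\{-1,1\}$ give the $\ell_\infty$ adjacency of [7, 8, 13];
- sequences with at most one nonzero entry, equal to $\pm1$, give event-level adjacency;
- monotone queries, bounded user contributions, and changes within a fixed-length window are expressed similarly.

A program is $\varepsilon$-DP if every output event has probabilities within a factor $e^\varepsilon$ on adjacent streams. It is **private** if it is $\varepsilon$-DP for some finite $\varepsilon$.

A path $\pi$ from the initial state is **feasible** if pairwise distinct samples can satisfy its guards. A **scenario** $(\pi,\Delta)$ is a feasible path together with an integer sequence accepted with its commands. We set $\Delta_t=0$ at silent steps. The **sensitivity** $\delta_t$ of the $t$-th sample is the integer given by
$$e_0=0,\qquad e_t=A_te_{t-1}+\Delta_tb_t,\qquad \delta_t=h_t\cdot e_t .$$

Let $\preceq$ be the smallest preorder on the samples of $\pi$ with two properties. First, $i\preceq j$ if a guard requires $X_i<X_j$ or $X_i\le X_j$. Second, $i\preceq j\preceq i$ if $X_j-X_i$ is released. A sample whose own value is released is **exposed**. A shift $\gamma$ is **valid** if $\gamma_i\le\gamma_j$ whenever $i\preceq j$, and $\gamma_t=0$ for every exposed $t$. Define
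$$\operatorname{cost}(\pi,\Delta)=\min_{\gamma\text{ valid}}\ \sum_t d_t|\gamma_t-\delta_t| .$$

Our starting point is the analogue, for this model, of the optimality of coupling cost conjectured in [13].

**Lemma 2.1.** *An accumulator program is $\varepsilon$-DP if and only if every scenario has cost at most $\varepsilon$.*

We next remove the inequalities. A sample is **anchored** if it is comparable under $\preceq$ to an exposed sample, possibly itself. A **conflict** is either

- a comparable pair $\{i,j\}$ with $\delta_i\ne\delta_j$, of **weight** $|\delta_i-\delta_j|$; or
- an anchored singleton $\{i\}$ with $\delta_i\neq0$, of weight $|\delta_i|$.

**Theorem 2.2.** *An accumulator program is private if and only if, over all its scenarios, both the weight of a conflict and the number of pairwise disjoint conflicts are bounded.*

Consider a version of the partitioning algorithm of [12] under event-level adjacency. It draws a threshold and sums its inputs until the noisy sum crosses that threshold. It then releases the sum with fresh noise, resets the sum, and starts again. One changed entry affects one segment. Every conflict has weight one and contains that segment's threshold, its crossing sample, or its released sample. The program is therefore private. If the reset is omitted, every later segment contains a conflict, and the program is not private.

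Our main result is that this condition can be decided.

**Theorem 2.3.** *Given an accumulator program (with integer coefficients, Laplace noise, and conjunctive output-distinct guards) and a neighbor automaton, deciding whether the program is private on all real streams is PSPACE-complete. For fixed numbers $m$ and $r$ of accumulators and threshold variables, the problem is in NL, and hence in polynomial time.*

Either answer can be made quantitative.

**Theorem 2.4.** *In the same setting:*

1. *For rational $\varepsilon\ge0$, it is decidable whether the program is $\varepsilon$-DP. The least privacy parameter of a private program is rational and computable.*
2. *If the program is not private, the least privacy parameter of its first $n$ steps is $\Omega(n)$. This is witnessed by a computable family of scenarios obtained by repeating at most two blocks.*

The violating inputs are consecutive integer multiples of the scenario's sequence $\Delta$. Couplings thus produce counterexamples as well as proofs, as suggested in [13]. It also follows that our results are unchanged if inputs range over $\mathbb Z$.

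Finally, three features of the model cannot be dropped.

**Theorem 2.5.** *Privacy becomes undecidable under each of the following changes, made separately.*

1. *Coefficients may lie in $\mathbb Z[\theta]$, for any one fixed real $\theta\notin\mathbb Z$.*
2. *The vector of threshold variables may be updated by integer matrices.*
3. *Privacy is required only on streams with values in $\{0,1\}$.*

On bounded inputs our procedure is therefore sound, but no sound decision procedure is complete.

Several questions remain. We do not treat Gaussian noise, approximate DP, or programs whose number of accumulators grows with the stream, such as the binary tree counter of unbounded height. Nor do we address the completeness conjecture of [13] for guards that are not conjunctions.

## 3 Couplings and Conflicts

*Proof of Lemma 2.1.* Fix a path $\pi$ with $n$ steps and a stream $a$ with its commands. Infeasible paths have probability zero, so let $\pi$ be feasible. On the set $C\subseteq\mathbb R^n$ of sample vectors that satisfy its guards, the samples have density
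$$p_a(X)=\prod_t\tfrac{d_t}2\exp\big(-d_t|X_t-\ell_t(a,X)|\big),$$
where the mean $\ell_t$ is an affine function of $a$ and of the numbers released before step $t$.

If $\gamma$ is valid and $X\in C$, then $X+\gamma$ lies in $C$ and releases the same numbers. Hence $\ell_t(a+\Delta,X+\gamma)=\ell_t(a,X)+\delta_t$. An optimal $\gamma$ gives
$$p_a(X)\le e^{\operatorname{cost}(\pi,\Delta)}\,p_{a+\Delta}(X+\gamma).$$
This also holds for real $\Delta$. The cost is convex in $\Delta$, since $\delta$ is linear in $\Delta$ and the valid shifts form a convex cone $K$. So if every scenario costs at most $\varepsilon$, the factor is at most $e^\varepsilon$ for all adjacent streams. Integrating over an output event and summing over complete paths proves $\varepsilon$-DP.

Conversely, suppose the program is $\varepsilon$-DP, and fix a scenario $(\pi,\Delta)$. Let $E$ be the event that the run begins with $\pi$ and all numbers released along $\pi$ lie in $[-1,1]$. Guards and releases are homogeneous in $X$, so feasibility gives $E$ positive volume. Thus $\Pr_0[E]>0$ on the zero stream.

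The sample vectors in $E$ lie in a polyhedron with recession cone $K$, and hence within bounded distance of $K$. On the stream $j\Delta$, the means along $E$ are $j\delta_t+O(1)$. So, as $j\to\infty$, the event $E$ forces
$$\sum_td_t|Z_t|\ge j\operatorname{cost}(\pi,\Delta)-O(1).$$
The left side is a sum of $n$ independent standard exponential variables. Applying privacy along $0,\Delta,\dots,j\Delta$ gives
$$e^{-j\varepsilon}\Pr\nolimits_0[E]\le\Pr\nolimits_{j\Delta}[E]\le e^{-j\operatorname{cost}(\pi,\Delta)+o(j)} .$$
Therefore $\operatorname{cost}(\pi,\Delta)\le\varepsilon$. ∎

The second half of this proof uses only the first $n$ steps of the program.

*Proof of Theorem 2.2.* In a scenario, let $g$ be the largest weight of a conflict, or zero if there is none. Let $\nu$ be the largest number of disjoint conflicts. Since $(\pi,-\Delta)$ is also a scenario, it suffices to prove
$$d_{\min}\max(g,\nu/2)\ \le\ \max_\pm\operatorname{cost}(\pi,\pm\Delta)\ \le\ 2d_{\max}\,\nu g. \tag{1}$$

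If $i\preceq j$ and $\gamma$ is valid, then $|\gamma_i-\delta_i|+|\gamma_j-\delta_j|\ge\delta_i-\delta_j$. If $i$ is below an exposed sample, then $\gamma_i\le0$ and $|\gamma_i-\delta_i|\ge\delta_i$. The case above an exposed sample is symmetric. So for one of the two signs, each conflict forces its members to pay at least $d_{\min}$ times its weight. Weights are positive integers, and at least half of any family of conflicts share a sign. This proves the lower bound.

For the upper bound, let $S$ be the union of a largest family of disjoint conflicts. Then $|S|\le2\nu$, and $S$ meets every conflict. Call a sample *fixed* if it is exposed or lies outside $S$. Give exposed samples the value $0$, and give each $i\notin S$ the value $\delta_i$. Comparable samples outside $S$ have equal sensitivities, and anchored samples outside $S$ have sensitivity zero. The assignment is therefore well defined, and comparable fixed samples receive equal values.

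Let $\mathrm{lo}_i$ be the largest value of a fixed $j\preceq i$, or $-\infty$ if there is none. Let $\mathrm{hi}_i$ be the smallest value of a fixed $j\succeq i$, or $+\infty$ if there is none. Put
$$\gamma_i=\min\Big(\mathrm{hi}_i,\ \max\big(\mathrm{lo}_i,\ \max_{j\preceq i}\delta_j\big)\Big).$$
All three ingredients are monotone in $i$, and $\gamma$ agrees with the assignment on fixed samples. So $\gamma$ is valid and equals $\delta$ outside $S$. Moreover, either $\gamma_i=\delta_j$ for some $j$ comparable to $i$, or $i$ is anchored and $\gamma_i=0$. In both cases $|\gamma_i-\delta_i|\le g$. The same argument applies to $-\Delta$. ∎

## 4 Witnesses to Non-Privacy

We encode scenarios as words. A **letter** consists of a program transition, a move of the neighbor automaton if the step reads input, and the position of the new sample in the order of the stored samples. A letter may also be **marked**.

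There is a deterministic partial automaton $\mathcal A$ that accepts exactly the encoded scenarios having either one mark, on an anchored sample, or two marks, on comparable samples. Its state records:

- the states of the program and the neighbor automaton, and the number of marks;
- the order of the values in the threshold variables;
- the restriction of $\preceq$ to stored and marked samples;
- for each of these samples, whether it is below, and whether it is above, an exposed sample.

The second item checks feasibility, because a new real number can be placed in any position among the stored ones. The last two items can be maintained because a new sample is directly related only to stored samples. The number of states is $N\le|Q|\,|Q'|\,2^{O(r^2+1)}$, where $Q$ and $Q'$ are the state sets of the program and the neighbor automaton.

Let $k=m+2$. Each letter acts by an integer matrix on vectors $(1,e,z)\in\mathbb Z^k$. It performs $e\leftarrow Ae+\Delta b$, and a marked letter then performs $z\leftarrow h\cdot e-z$. Write $M_w$ for the matrix of a word $w$. Let $f(w)$ be the last coordinate of $M_w\xi$, where $\xi=(1,0,0)$.

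One mark gives $f=\delta_i$, and two marks give $f=\delta_j-\delta_i$. Thus **conflicts correspond to accepted words with $f\ne0$**, and their weight is $|f|$.

Let $L=(2k^2)!$. A root of unity of degree at most $k$ over $\mathbb Q$ has order at most $2k^2$, so it is an $L$-th root of unity. A **growth witness** is an accepted word $uvw$ such that $v$ is a loop of $\mathcal A$ at the state reached by $u$, and
$$f(uv^{k+L}w)\ne f(uv^kw).$$

**Lemma 4.1.** *A growth witness satisfies $\max_{j\le n}|f(uv^jw)|=\Omega(n)$. If there is no growth witness, then $f$ is bounded on accepted words.*

*Proof.* Let $\chi(t)$ be the minimal recurrence polynomial of the sequence $f(uv^jw)$. It divides the characteristic polynomial of $M_v$, so it is monic, integral, and of degree at most $k$. We let polynomials act on sequences through the shift operator.

If $\chi$ has a root with $|\lambda|>1$, applying $\chi/(t-\lambda)$ gives a nonzero multiple of $\lambda^j$. Otherwise, by Kronecker's theorem, all nonzero roots are roots of unity. The witness shows that $\chi$ does not divide $t^k(t^L-1)$, so one of these roots $\lambda$ is repeated. Applying $\chi/(t-\lambda)^2$ gives $(\alpha j+\beta)\lambda^j$ with $\alpha\neq0$. In either case, a fixed linear combination of $k$ consecutive terms grows at least linearly.

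Now suppose there is no growth witness. We use the theorem of McNaughton and Zalcstein [17]: a finitely generated semigroup of matrices over a field is finite if each element has only finitely many distinct powers.

For a state $p$, let $R_p$ be the rational span of the vectors $M_u\xi$ over words $u$ leading to $p$. Let $O_p\subseteq R_p$ consist of the vectors whose image under $M_w$ has last coordinate zero for every $w$ accepted from $p$. An edge $p\to p'$ induces a linear map $R_p/O_p\to R_{p'}/O_{p'}$. Extend it by zero to an endomorphism of $\bigoplus_pR_p/O_p$.

A product of these endomorphisms is zero unless the edges form a walk. It squares to zero unless the walk is closed. The map $T$ of a closed walk satisfies $T^{k+L}=T^k$, since there is no growth witness. The semigroup is therefore finite. At an accepting state the last coordinate vanishes on $O_p$, so $f$ takes finitely many values on accepted words. ∎

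We now turn to the number of conflicts. A **pump** from $p$ to $p'$ consists of an unmarked word $v$ and a copy $\bar v$ of it with at least one mark, such that
$$p\xrightarrow{v}p,\qquad p\xrightarrow{\bar v}p',\qquad p'\xrightarrow{v}p' .$$
Write $[v]=v^k\bar vv^k$. A **repetition witness** is an accepted word with $f\ne0$ of the form
$$u_0[v_1]u_1\qquad\text{or}\qquad u_0[v_1]u_1[v_2]u_2,$$
where the $u_i$ are unmarked and each pump starts at the state reached just before it.

**Lemma 4.2.** *A program is not private if and only if it has a growth witness or a repetition witness. In that case, repeating at most two blocks gives scenarios of length $O(n)$ and cost $\Omega(n)$, for a suitable sign of $\Delta$.*

*Proof.* A growth witness gives such scenarios by Lemma 4.1 and (1).

Suppose there is no growth witness, but there is a repetition witness $u_0[v]u_1$. For $0\le j\le n$, the word
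$$u_0\,v^{k+jL}\,\bar v\,v^{k+(n-j)L}\,u_1$$
is accepted. Since there is no growth witness, we can remove factors $v^L$ one at a time without changing $f$. So all these words have the same nonzero value. They mark different blocks of one scenario, which therefore has $n+1$ disjoint conflicts. With two pumps, use the same $j$ in both. Inequality (1) gives cost $\Omega(n)$, and Lemma 2.1 shows that the program is not private.

Conversely, suppose the program is not private and has no growth witness. Then $|f|\le B$ on accepted words for some integer $B$. By Theorem 2.2, there are scenarios with arbitrarily many disjoint conflicts.

Let $\varphi(w)$ consist of the partial transition function of $w$ in $\mathcal A$ and the matrix $M_w$ modulo $B+1$. This is a morphism into a finite monoid. Any word with the same image as a marked conflict is accepted and has $f\neq0$.

We use the following consequence of Ramsey's theorem. Suppose an unmarked word contains sufficiently many disjoint intervals, each with a designated marking. Place cut points between the intervals, and color each pair of cut points by the image of the factor between them. Four monochromatic cut points give a factorization $u\,z_1z_2z_3\,w$ in which the three $z_i$ have the same idempotent image and $z_2$ contains a designated interval. Let $\bar z_2$ carry its marking, and put $v=z_1z_2z_3$ and $\bar v=z_1\bar z_2z_3$. Then
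$$\varphi(uz_1[v]w)=\varphi(uz_1\bar z_2z_3w). \tag{2}$$
By idempotence, $(v,\bar v)$ is a pump from the state reached after $uz_1$, in any run that reads the word on the right.

Each conflict spans an interval of positions. A large family of intervals contains either many pairwise disjoint members or many members with a common point. In the first case, (2) gives a repetition witness with one pump.

In the second case, the common point is an endpoint of at most one conflict, which we discard. The scenario splits as $w_1w_2$, with each remaining conflict having one mark in each part. Keep a large subfamily on which the images of the marked $w_1$ and of the marked $w_2$ are both constant. Any left mark from this subfamily now forms a conflict with any right mark. Applying (2) separately to $w_1$ and $w_2$ gives a repetition witness with two pumps. ∎

## 5 Decision Procedures

The Ramsey argument gives no useful bound on the length of a witness. We obtain one from the fact that a witness only requires a polynomial to be nonzero.

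**Lemma 5.1.** *Let the edges of a graph with $N_0$ vertices carry linear maps of $\mathbb Q^J$. Fix two vertices, a starting vector, and a polynomial $F$ of degree at most $D$. If some walk between the two vertices takes the vector to a point where $F\neq0$, then so does a walk of length at most $N_0(D+1)^J$.*

*Proof.* Identify a point with the functional that evaluates polynomials of degree at most $D$ at it. These functionals lie in a space of dimension at most $(D+1)^J$, on which every edge acts linearly. Let $W_p^\ell$ be the span of the functionals reached at $p$ by walks of length at most $\ell$. The family $(W_p^{\ell+1})_p$ contains the family $(W_p^\ell)_p$ and is determined by it. So the total dimension increases strictly until the family stabilizes, which happens within $N_0(D+1)^J$ steps. ∎

*Proof of Theorem 2.3.* A witness has at most five components, each a word or a pump. Fix the states of $\mathcal A$ at their ends. This also fixes the number of marks in each component.

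A word component is a walk in $\mathcal A$, along which its matrix is built by multiplication. A pump from $p$ to $p'$ is a walk from $(p,p,p')$ to $(p,p',p')$ in a product of three copies of $\mathcal A$. The outer copies read $v$ and the middle copy reads $\bar v$. Along this walk we build the pair $(M_v,M_{\bar v})$.

The witness condition says that a certain integer is nonzero. With the other components fixed, this integer is a polynomial of degree at most $k+L$ in the at most $2k^2$ matrix entries of one component. Applying Lemma 5.1 to each component in turn, we may assume that all have length at most
$$\Lambda=N^3(k+L+1)^{2k^2}.$$

Let $\sigma$ be the input size. The matrices of letters have entries with $\operatorname{poly}(\sigma)$ bits, so the nonzero integer has at most $H=\operatorname{poly}(\sigma)\,L\Lambda$ bits. Since $\operatorname{lcm}(1,\dots,q)$ grows exponentially in $q$, some $q=O(H)$ does not divide it.

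The algorithm guesses the type of witness, the states at the ends of its components, and a modulus $q=O(H)$. It then guesses each component letter by letter, keeping only the current states and the matrices modulo $q$. Finally, it evaluates the witness condition modulo $q$ by repeated squaring, and reports "not private" if the result is nonzero. A nonzero residue always certifies a witness, and if a witness exists then some guess succeeds. Correctness follows from Lemma 4.2.

The automaton $\mathcal A$ is explored on the fly, and $\log N$, $\log L$ and $\log H$ are polynomial in $\sigma$. Savitch's theorem puts the problem in PSPACE. For fixed $m$ and $r$, the numbers $k$ and $L$ are constants, while $N$ and $H$ are polynomial in $\sigma$. The algorithm then uses logarithmic space, and NL is closed under complement.

PSPACE-hardness is known for the related model of [8]. We give a short reduction for ours, from acceptance by a deterministic Turing machine with a binary tape of linear length. Represent each tape bit by the order of two threshold variables $x,x'$, and use samples with $h=0$.

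To write a bit, store a sample in $x$ and draw another. Store the second in $x'$ if it falls on the desired side of $x$, and halt otherwise. To read a bit, use the guards $x\le X<x'$ and $x'\le X<x$, and halt in the other two cases. The feasible paths that have not halted are exactly those that follow the machine's computation. On acceptance, enter a loop that releases a noisy copy of every input. Under $\ell_\infty$ adjacency, this program is private exactly when the machine does not accept. ∎

*Proof of Theorem 2.4.* Part 2 follows from Lemma 4.2 and the remark after the proof of Lemma 2.1. A witness can be found by searching components of length at most $\Lambda$, trying growth witnesses first.

For part 1, we first show that integer shifts suffice. Replace a valid $\gamma$ by $(\lfloor\gamma_t+U\rfloor)_t$, with a single $U$ uniform in $[0,1)$. This preserves validity. It also preserves the expected cost, since each $\delta_t$ is an integer. So some optimal shift is integral, and all costs are multiples of $1/D_0$, where $D_0$ is a common denominator of the rates.

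Let $B=\lfloor\varepsilon/d_{\min}\rfloor$. By (1), an $\varepsilon$-DP program has $|f|\le B$ on accepted words. We decide this condition by applying Lemma 5.1 to the polynomial $\prod_{i=-B}^B(z-i)$, and reject if it fails.

If it holds, residues modulo $2B+1$ determine $\delta_i-\delta_j$ for comparable samples, and $\delta_t$ for exposed samples. A nondeterministic finite automaton can then recognize the scenarios of cost at most $\varepsilon$. It keeps the residues of $e_t$ and of the sensitivities of stored samples. It guesses the integers $\gamma_t-\delta_t\in[-B,B]$ and remembers them for stored samples. It checks each validity constraint as it arises, and checks that the running cost stays at most $\varepsilon$.

By Lemma 2.1, the program is $\varepsilon$-DP exactly when this automaton accepts every encoded scenario. This is an inclusion of regular languages, so it is decidable. For a private program, testing $\varepsilon=0,1/D_0,2/D_0,\dots$ finds the least parameter. ∎

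## 6 Undecidable Extensions

*Proof of Theorem 2.5.* Given integer matrices $(N_s)_s$ and integer vectors $\alpha,\beta$, put
$$F(s_1\cdots s_n)=\alpha^{\mathsf T}N_{s_n}\cdots N_{s_1}\beta .$$
It is undecidable whether $F(w)=0$ for some word $w$ [19]. Tensor products give a representation of $F^2$ of the same form. In each case we build a program that is private exactly when $F$ has no zero.

We use $\ell_\infty$ adjacency and rate one, and write $\Phi$ for the Laplace distribution function. Steps that only do arithmetic have a trivial guard and release nothing.

*Part 1.* We follow the idea of Blondel and Tsitsiklis [4]. Fix a power $\lambda\in(0,1/2]$ of the fractional part of $\theta$. Compute an integer $\kappa$ with $|1-2F(w)^2|\le2^{\kappa(|w|+1)}$ for all $w$. The function
$$G(w)=1+\lambda^{\kappa(|w|+1)}\big(1-2F(w)^2\big)$$
has a matrix representation over $\mathbb Z[\theta]$. It lies in $[0,1)$ when $F(w)\ne0$, and exceeds $1$ when $F(w)=0$.

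The program stores its first input. On commands $w_1\#\cdots w_n\#$, it multiplies that input by $G(w_1)\cdots G(w_n)$, using linear updates. On a final command it releases the result with noise and halts. Its privacy parameter is the supremum of these products, which is finite exactly when $F$ has no zero.

*Part 2.* The program draws a hidden sample $T$ of mean zero. It reads commands $w\#$ and uses arithmetic on thresholds to compute
$$x_1=(2F(w)^2+1)T,\qquad x_2=(2F(w)^2-1)T.$$
It then compares noisy inputs alternately with $x_1$ and $x_2$, and halts at the first one that is not below its threshold.

If $F(w)\ne0$, increasing $T$ by $1/(2F(w)^2-1)\le1$ raises each threshold by an amount in $[1,3]$. On an adjacent stream, this preserves every "below" answer without changing its noise. Increasing the last noise by $4$ preserves the halting answer. The privacy loss is at most $5$.

If $F(w)=0$, then on the constant stream $a$ the first $2n$ answers are all "below" with probability
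$$\mathbb E\big[(\Phi(T-a)\,\Phi(-T-a))^n\big].$$
One of $T$ and $-T$ is nonpositive, and $\Phi(t-1)=e^{-1}\Phi(t)$ for $t\le0$. Passing from $a=0$ to $a=1$ therefore multiplies this probability by at most $e^{-n}$.

*Part 3.* The program stores its first input $a\in\{0,1\}$ and ignores all later values. It reads commands $w\#$ and computes $u=F(w)^2$ from constants. It draws a sample $T$ of mean zero, releases it, and stores it as a threshold.

It then repeats a round of two reading steps. The first sample has mean $T+a+u$ and must be below $T$. The second has mean $T+a-u$ and must be at least $T$. The program halts when either test fails.

A round succeeds with probability $\Phi(-a-u)\Phi(a-u)$. For $u\ge1$ this equals $e^{-2u}/4$ for both values of $a$. Only the last, unfinished round then contributes privacy loss, and it contributes at most $2$. For $u=0$, the success probabilities are $1/4$ and $\Phi(-1)\Phi(1)<1/4$, so the loss grows linearly with the number of rounds. ∎
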